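# MEAN SQUARE CONSISTENCY AT ALMOST EVERY POINT OF KERNEL DENSITY ESTIMATES FOR SPATIAL FUNCTIONAL RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the naive kernel density estimate for a strongly mixing field on $\mathbb Z^N$ with values in a semi-metric space. If the reference measure satisfies the Lebesgue differentiation theorem, summable pairwise mixing coefficients give mean square consistency and the exact asymptotic variance at almost every point. Neither continuity nor a local dependency condition is needed, and summability is optimal. On an arbitrary space we give a sufficient mixing exponent under local dependency. We compute it and prove that it is exact for Gaussian measures with polynomial spectrum, including Wiener measure.

**Key Words:** Kernel density estimation; Random field; Functional data; Strong mixing; Grothendieck's theorem.

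## 1. Introduction

Observations made at the sites of a lattice are usually dependent, and in many applications each of them is a curve. See Cressie (1991) for spatial models and Ferraty and Vieu (2006) for functional data. This paper asks how much mixing a kernel density estimate needs in order to be consistent in mean square under the same bandwidth conditions as for independent data.

For real random fields, pointwise results go back to Tran (1990). El Machkouri (2011) reached the minimal bandwidth conditions under $\sum_m m^{2N-1}\alpha_{1,\infty}(m)<\infty$. Both authors impose bounds on the joint densities of pairs. Such bounds are known to be unnecessary for the *integrated* variance in the real case; see Viennet (1997) and Rio (2000, Chapter 1).

Basse, Dabo-Niang and Diop (2008) consider semi-metric spaces; see also Dabo-Niang and Yao (2013). Their main theorem asserts that the usual bandwidth conditions are necessary and sufficient for mean square consistency at a point. It assumes continuity of the density, a local dependency condition with an exponent $\varepsilon\in(0,1)$, and polynomial mixing of order $\theta>2N$. We improve it as follows.

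- If the reference measure satisfies the differentiation theorem, then at almost every point continuity and local dependency can both be dropped, and $\theta>N$ is enough (Theorem 1).
- The mixing condition of that result is optimal. The sets on which the variance can exceed its i.i.d. order are described exactly (Theorem 2).
- On every space, under local dependency, the conclusion holds at almost every continuity point once $\theta$ exceeds a geometric threshold $\theta^*(\varepsilon)$ (Theorem 3).
- For Gaussian measures with polynomial spectrum, $\theta^*(\varepsilon)$ is explicit, and below it consistency can fail almost everywhere (Theorem 4).

The differentiation theorem may hold or fail in infinite dimension. See Tišer (1988), Preiss, Riss and Tišer (2021), and the preprint arXiv:2612.15441 for a spectral criterion. Györfi, Pestov, Walk and Weiss (2026) discuss its role for independent data. Here the geometry of balls also determines how much dependence the variance can tolerate, even when the estimate is unbiased.

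Section 2 gives the notation and the assumptions. Section 3 contains three lemmas and Section 4 the consistency results. All proofs are in the appendix, Section 5.

## 2. Spatial density estimator

Let $(X_{\mathbf i},\mathbf i\in\mathbb Z^N)$, $N\ge1$, be a strictly stationary field with values in a separable semi-metric space $(\mathcal E,d)$. Thus $d$ is symmetric and satisfies the triangle inequality, but may vanish at distinct points. The marginal law is $P=f\mu$. Writing $B(x,r)$ for the closed ball, we assume that $0<\mu(B(x,r))<\infty$ for $r>0$ and that $\mu(B(x,0))=0$.

The field is observed on $\mathcal I_{\mathbf n}=\prod_k\{1,\dots,n_k\}$, which has $\widehat{\mathbf n}=n_1\cdots n_N$ sites. The notation $\mathbf n\to\infty$ means $\min_kn_k\to\infty$. A *bandwidth sequence* is a positive sequence $r_{\mathbf n}\to0$. (Whether $r_{\mathbf n}\to0$ is necessary is a question about the bias alone, so we assume it throughout.) With $B_{\mathbf n}=B(x,r_{\mathbf n})$, the naive estimate and its normalized variance are

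$$
\hat f_{\mathbf n}(x)=\frac1{\widehat{\mathbf n}\mu(B_{\mathbf n})}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}1_{B_{\mathbf n}}(X_{\mathbf i}),\qquad V_{\mathbf n}(x)=\widehat{\mathbf n}\mu(B_{\mathbf n})\operatorname{Var}\hat f_{\mathbf n}(x).
$$

Put $c_{\mathbf i}(B)=\operatorname{cov}(1_B(X_{\mathbf 0}),1_B(X_{\mathbf i}))$. By stationarity,

$$
V_{\mathbf n}(x)=\sum_{\mathbf i\in\mathbb Z^N}\omega_{\mathbf n}(\mathbf i)\frac{c_{\mathbf i}(B_{\mathbf n})}{\mu(B_{\mathbf n})},\qquad \omega_{\mathbf n}(\mathbf i)=\prod_k\Big(1-\frac{|i_k|}{n_k}\Big)_+ . \tag{1}
$$

The letters $c,C$ denote positive constants. Norms $\|\cdot\|_p$ and the words "almost every" refer to $\mu$.

### 2.1. General assumptions

Let

$$
M_rg(x)=\frac1{\mu(B(x,r))}\int_{B(x,r)}g\,d\mu,
$$

so that $E\hat f_{\mathbf n}=M_{r_{\mathbf n}}f$. We say that $\mu$ *differentiates* $L^p$ if $M_rg\to g$ almost everywhere as $r\to0$, for every $g\in L^p(\mu)$.

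Doubling measures and Radon measures on finite-dimensional normed spaces differentiate $L^1$. Tišer (1988) proved that a Gaussian measure on a Hilbert space differentiates $L^p$ for every $p>1$ if its covariance eigenvalues satisfy $\lambda_{j+1}\le j^{-a}\lambda_j$ for some $a>5/2$.

On an arbitrary space, let $\chi(p)$ be the infimum of the numbers $\chi\ge0$ such that every nonnegative $g\in L^p(\mu)$ satisfies

$$
M_rg(x)=O\big(\mu(B(x,r))^{-\chi}\big)\quad\text{as }r\to0,\text{ for almost every }x .
$$

Hölder's inequality gives $\chi(p)\le1/p$. If $\mu$ differentiates $L^p$, then $\chi(p)=0$.

### 2.2. Dependency conditions

**2.2.1. Mixing condition.** For finite $\Lambda,\Lambda'\subset\mathbb Z^N$, let $\alpha(\Lambda,\Lambda')$ be the strong mixing coefficient between $\sigma(X_{\mathbf i},\mathbf i\in\Lambda)$ and $\sigma(X_{\mathbf i},\mathbf i\in\Lambda')$. Our positive results use only $\alpha_{\mathbf i}=\alpha(\{\mathbf 0\},\{\mathbf i\})$, through summability or through

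$$
\alpha_{\mathbf i}\le C|\mathbf i|^{-\theta},\qquad \mathbf i\ne\mathbf 0. \tag{2}
$$

Our counterexamples satisfy the stronger type of condition

$$
\alpha(\Lambda,\Lambda')\le C\min(|\Lambda|,|\Lambda'|)\,\varphi(\operatorname{dist}(\Lambda,\Lambda')). \tag{3}
$$

With $\varphi(t)=t^{-\theta}$, this implies both forms of mixing allowed by Basse *et al.* (2008). Each of those forms implies (2).

**2.2.2. Local dependency condition.** Theorems 3 and 4 involve the following condition at $x$, where $0<\varepsilon<1$:

$$
\sup_{\mathbf i\ne\mathbf 0}\mathbb P(X_{\mathbf 0}\in B_{\mathbf n},X_{\mathbf i}\in B_{\mathbf n})=O\big(\mu(B_{\mathbf n})^{1+\varepsilon}\big). \tag{4}
$$

**Remark 1.** Basse *et al.* print this condition as an equality for all pairs of sites. Comparing equal sites with distant sites shows that no mixing field satisfies that equality for small balls. Their proof uses the upper bound (4). It also needs some $a>N/\theta$ with $\varepsilon/a>2+\varepsilon/N$, so it covers only the range $\theta>1+2N/\varepsilon$.

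## 3. Preliminary results

Under absolute regularity, an inequality of the following form is due to Delyon (1990) and Viennet (1997). We obtain it under strong mixing from Grothendieck's factorization theorem. Dehling and Philipp (1982) used Grothendieck's inequality to bound covariances of Hilbert-valued mixing variables.

**Lemma 1.** *For each $\mathbf i$ there is a measurable $b_{\mathbf i}:\mathcal E\to[0,3]$ with $\int b_{\mathbf i}\,dP\le32\alpha_{\mathbf i}$ such that*

$$
|\operatorname{cov}(g(X_{\mathbf 0}),g(X_{\mathbf i}))|\le\int g^2b_{\mathbf i}\,dP\qquad\text{for all }g\in L^2(P).
$$

The weight does not depend on $g$, so it serves all centres and all radii at once.

The next lemma supplies our counterexamples. As in the Markov chain examples of Doukhan, Massart and Rio (1994), prescribed values occur in large clusters. Let $P$ be any probability on $\mathcal E$. For $k\ge1$, let $L_k$ be positive integers and let $g_k\ge0$ be measurable functions with $\sum_kg_k\le1/4$. Put $\pi_k=\int g_k\,dP$. For each $k$ choose one of the definitions

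$$
\text{(I)}\quad D_k(B)=\int_Bg_k\,dP,\qquad\qquad\text{(II)}\quad D_k(B)=\sum_{Q\in\mathcal P_k}\frac{\big(\int_{B\cap Q}g_k\,dP\big)^2}{\int_Qg_k\,dP},
$$

where $\mathcal P_k$ is a finite measurable partition of $\mathcal E$. Terms with zero denominator are omitted.

**Lemma 2.** *There is a strictly stationary field with marginal $P$ which has the following properties.*

*(i) Condition (3) holds with $\varphi(t)=\sum_{k:\,2\sqrt NL_k\ge t}\pi_k$.*

*(ii) For $\mathbf i\neq\mathbf 0$ and measurable $B$, we have $\mathbb P(X_{\mathbf 0}\in B,X_{\mathbf i}\in B)\le4P(B)^2+\sum_kD_k(B)$.*

*(iii) Let $S$ count the sites $\mathbf i$ of a cube of side $n$ with $X_{\mathbf i}\in B$. Then, with $c$ depending only on $N$,*

$$
ES^2\ge c\,n^N\sum_k\min(n,L_k)^ND_k(B),
$$

$$
\operatorname{Var}S\ge c\,n^N\sum_k\min(n,L_k)^N\Big[D_k(B)-\frac1{\pi_k}\Big(\int_Bg_k\,dP\Big)^2\Big].
$$

The last lemma concerns the following setting.

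**(G)** $\mathcal E$ is a separable Hilbert space, and $\mu$ is a centred Gaussian measure with injective covariance operator whose eigenvalues satisfy $\lambda_j\sim c_0j^{-\beta}$, where $\beta>1$.

By rescaling the norm we take $c_0=1$. Write $\langle\Psi\rangle=\int_0^\infty\Psi(s^{-\beta})\,ds$. For $0<\kappa\le1$ and $w>0$ define

$$
F_\kappa(w)=\max_{v>0}\Big\{1-v+\log(v+w)+\kappa\log\Big(1+\frac{vw}{\kappa(v+w)}\Big)\Big\}. \tag{5}
$$

With $v$ the maximizer, put $\sigma^2=\sigma^2_\kappa(w)=\big(1+\frac{vw}{\kappa(v+w)}\big)^{-1}$. Finally, set

$$
h(\kappa)=\Big(\frac{\langle F_\kappa\rangle}{\langle F_1\rangle}\Big)^{\frac\beta{\beta-1}},\qquad \ell(r)=\frac{\beta-1}2\Big(\frac{\langle F_1\rangle}\beta\Big)^{\frac\beta{\beta-1}}r^{-\frac2{\beta-1}},
$$

$$
H(\kappa)=\frac{\beta h(\kappa)}{(\beta-1)\langle F_\kappa\rangle}\,\langle\sigma^2-1-\log\sigma^2\rangle,\qquad J(\kappa)=h(\kappa)+(1-\kappa)H(\kappa).
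$$

**Lemma 3.** *Assume (G). The function $J$ is continuous on $(0,1]$, with $J(1)=1$ and $J(0+)=\infty$. Moreover, for $\kappa\in(0,1]$ and $\delta>0$ there is $C$ such that the following hold for all small $r$, with $\ell=\ell(r)$.*

*(i) For each $g\ge0$, outside a set of $x$ of measure at most $C/\ell$,*

$$
\int_{B(x,r)}g\,d\mu\le e^{-(h(\kappa)-\delta)\ell}\,\|g\|_{1/(1-\kappa)} .
$$

*(ii) There is a set $A$ with $\mu(A)\le e^{-(H(\kappa)-\delta)\ell}$ such that, outside a set of $x$ of measure at most $C/\ell$,*

$$
\mu(A\cap B(x,r))\ge e^{-(J(\kappa)+\delta)\ell}.
$$

**Remark 2.** Take $\kappa=1$ and $g=1$. Apply the Borel–Cantelli lemma along the radii $\tau^m$, use monotonicity in $r$, and let $\tau\uparrow1$ and $\delta\downarrow0$. This gives

$$
\mu(B(x,r))=e^{-(1+o(1))\ell(r)}\quad\text{for almost every }x. \tag{6}
$$

Asymptotics of this kind are due to Dereich (2003). The change of measure used for (ii) is of a type familiar from rate distortion theory.

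## 4. Mean square consistency results

Our first result needs neither continuity nor local dependency. Let

$$
m(x)=\sum_{\mathbf i\in\mathbb Z^N}\mathbb P\big(d(X_{\mathbf i},X_{\mathbf 0})=0\mid X_{\mathbf 0}=x\big)
$$

where $f(x)>0$, and $m(x)=1$ elsewhere. Then $m\ge1$, and $m=1$ almost everywhere if ties have probability zero.

**Theorem 1.** *Assume one of the following.*

*(a) $\mu$ differentiates $L^1$, and $\sum_{\mathbf i}\alpha_{\mathbf i}<\infty$.*

*(b) $\mu$ differentiates $L^p$ for all $p>1$, $f\in L^q(\mu)$ for some $q>1$, and (2) holds with $\theta>N$.*

*Then for almost every $x$, simultaneously for all bandwidth sequences,*

$$
E\hat f_{\mathbf n}(x)\to f(x),\qquad V_{\mathbf n}(x)\to f(x)m(x)<\infty .
$$

*At these points, $\widehat{\mathbf n}\mu(B_{\mathbf n})\to\infty$ implies $E(\hat f_{\mathbf n}(x)-f(x))^2\to0$, and the two statements are equivalent when $f(x)>0$.*

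General kernels are covered as well. Let $K_{\mathbf n}:[0,\infty)\to[0,\infty)$ be nonincreasing and vanish beyond $r_{\mathbf n}$. Suppose that $a_{\mathbf n}^x=\int K_{\mathbf n}(d(x,y))\,d\mu(y)>0$, and put $f_{\mathbf n}(x)=(\widehat{\mathbf n}a_{\mathbf n}^x)^{-1}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}K_{\mathbf n}(d(X_{\mathbf i},x))$.

**Corollary 1.** *Under (a) or (b), for almost every $x$, the condition $\widehat{\mathbf n}a_{\mathbf n}^x/K_{\mathbf n}(0)\to\infty$ implies $E(f_{\mathbf n}(x)-f(x))^2\to0$.*

The next result shows that summability cannot be weakened and identifies the exceptional sets. For a field $X$, let $Z(X)$ be the set of $x$ at which $\limsup V_{\mathbf n}(x)=\infty$ for some bandwidth sequence. For a function $g\ge0$, let $Z(g)=\{x:\limsup_{r\to0}M_rg(x)=\infty\}$. Let $\mathcal W_q$ be the class of $g\ge0$ with $\sup_{u>0}u^q\mu(g>u)<\infty$.

**Theorem 2.** *(i) Let $\varphi\downarrow0$ satisfy $\sum_kk^{N-1}\varphi(k)=\infty$. For every density $f$ there is a field with density $f$ which satisfies (3) and has the following property. At every $x$ where $M_rf(x)\to f(x)>0$, some bandwidth sequence satisfies*

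$$
\widehat{\mathbf n}\mu(B_{\mathbf n})\to\infty\qquad\text{and}\qquad\limsup E(\hat f_{\mathbf n}(x)-f(x))^2=\infty. \tag{7}
$$

*(ii) Let $\mu$ be a probability and $\theta>N$. If $X$ has a bounded density and satisfies (2), then $Z(X)\subset Z(g)$ for some $g\in\mathcal W_{\theta/N}$. Conversely, for each $g\in\mathcal W_{\theta/N}$ there is a field $X$ with $f\equiv1$ which satisfies (3) with $\varphi(t)=t^{-\theta}$ and has $Z(g)\subset Z(X)$.*

Thus the variance has the i.i.d. order almost everywhere, for all the fields in (ii), if and only if $\mu(Z(g))=0$ for all $g\in\mathcal W_{\theta/N}$. Also, "almost every" cannot be replaced by "every" in Theorem 1, even for the uniform law on $[0,1]$: take $g(y)=\log(1/|y-x|)$.

We now turn to arbitrary spaces. Put

$$
\theta^*(\varepsilon)=N\inf_{p>1}\,p\Big(1+\frac{\chi(p)}\varepsilon\Big),\qquad\text{so that}\qquad N\le\theta^*(\varepsilon)\le N\Big(1+\frac1\varepsilon\Big).
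$$

**Theorem 3.** *Assume (2) with $\theta>\theta^*(\varepsilon)$. At almost every continuity point $x$ of $f$, we have $V_{\mathbf n}(x)\to f(x)$ for all bandwidth sequences satisfying (4). For these sequences, $\widehat{\mathbf n}\mu(B_{\mathbf n})\to\infty$ is sufficient for mean square consistency at $x$, and it is necessary when $f(x)>0$. If $\theta>N(1+1/\varepsilon)$, this holds at every continuity point.*

The last sentence covers the range in Remark 1. It can also be obtained by the classical splitting of covariances, as in Tran (1990). The new part is the range down to $\theta^*(\varepsilon)$, and the next result shows that this range cannot be enlarged in general.

**Theorem 4.** *Assume (G) and let $0<\varepsilon<1$.*

*(i) We have $\chi(p)=1-h(1-1/p)$ for $p>1$. Hence*

$$
\theta^*(\varepsilon)=N\inf_{0<\kappa<1}\frac{1+\varepsilon-h(\kappa)}{\varepsilon(1-\kappa)} .
$$

*(ii) Let $0<\theta<\theta^*(\varepsilon)$. There are a field with $f\equiv1$ satisfying (3) with $\varphi(t)=t^{-\theta}$, and a single bandwidth sequence, such that (4) and (7) hold at almost every $x$.*

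*(iii) For Wiener measure on $L^2[0,1]$,*

$$
N\Big(1+\frac{7-4\sqrt3}{3\varepsilon}\Big)\le\theta^*(\varepsilon)\le N\Big(1+\frac{1-64/(9\pi^2)}{\varepsilon}\Big).
$$

**Remark 3.** The two constants in (iii) are $0.0239\ldots$ and $0.2794\ldots$. For Wiener measure, the condition $\theta>2N$ stated by Basse *et al.* is therefore sufficient at almost every continuity point when $\varepsilon\ge0.28$. When $\varepsilon\le0.023$, it allows failure at almost every point.

### 4.1. Conclusion

When the reference measure differentiates $L^1$, summable mixing is all that mean square consistency requires at a typical point. For Wiener measure no polynomial mixing rate can replace local dependency, since $\theta^*(\varepsilon)\to\infty$ as $\varepsilon\to0$. Theorems 3 and 4 give the exact trade-off between the two conditions. We do not treat the boundary case $\theta=\theta^*(\varepsilon)$, and we do not claim that $\theta^*(\varepsilon)$ is exact on every space.

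## 5. Appendix

**Proof of Lemma 1.** We use Grothendieck's theorem in the following form (Pisier (2012), Section 2). If $\Gamma$ is a real bilinear form on the functions on a finite set, and $|\Gamma(g,g')|\le\gamma\|g\|_\infty\|g'\|_\infty$, then there are probabilities $\nu_1,\nu_2$ with

$$
|\Gamma(g,g')|\le K_G\,\gamma\,\|g\|_{L^2(\nu_1)}\|g'\|_{L^2(\nu_2)} .
$$

Here $K_G<2$ is the real Grothendieck constant.

Take $\Gamma(g,g')=\operatorname{cov}(g(X_{\mathbf 0}),g'(X_{\mathbf i}))$. The covariance inequality for bounded variables allows $\gamma=4\alpha_{\mathbf i}$. Let $\mathcal F$ be a finite $\sigma$-field, and apply the theorem on its atoms of positive probability. The function $a=4\alpha_{\mathbf i}\,d(\nu_1+\nu_2)/dP$ is $\mathcal F$-measurable and satisfies

$$
\int a\,dP=8\alpha_{\mathbf i},\qquad|\Gamma(g,g)|\le\int g^2a\,dP\quad\text{for }\mathcal F\text{-measurable }g.
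$$

We now make the weight bounded. Let $U=\{a>1\}$ and $\tilde g=g1_{U^c}$. Let $\nu$ be the sum of $P\otimes P$ and the law of $(X_{\mathbf 0},X_{\mathbf i})$, restricted to the pairs with at least one coordinate in $U$. Then

$$
|\Gamma(g,g)-\Gamma(\tilde g,\tilde g)|\le\int\frac{g(y)^2+g(z)^2}2\,d\nu(y,z)=\int g^2a'\,dP,
$$

where $a'P$ is the average of the two marginals of $\nu$. We have $a'\le2$ and $\int a'\,dP\le4P(U)\le4\int_Ua\,dP$. Hence $b=a1_{U^c}+a'$ is at most $3$, has integral at most $32\alpha_{\mathbf i}$, and satisfies the required inequality for $\mathcal F$-measurable $g$.

Choose increasing finite $\sigma$-fields $\mathcal F_k$ which generate the Borel sets. Let $b_{\mathbf i}$ be a weak\* cluster point in $L^\infty(P)$ of the corresponding weights. The bounds on the weight are preserved, and the inequality holds whenever $g$ is measurable for some $\mathcal F_k$. Such functions are dense in $L^2(P)$, and both sides are continuous there. ∎

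**Proof of Lemma 2.** Discard the indices with $\pi_k=0$. Put $P_k=g_kP/\pi_k$, $\pi_0=1-\sum_{k\ge1}\pi_k$ and $P_0=(1-\sum_kg_k)P/\pi_0$. Let $\pi_0^*=1$ and $\pi_k^*=\pi_k/(1-\pi_1-\dots-\pi_{k-1})$. Then $\pi_k\le\pi_k^*\le2\pi_k$ for all $k\ge0$.

To every site and every $k\ge1$ attach, independently, a $k$-label uniform on $[0,1]$, a Bernoulli$(\pi_k^*)$ $k$-mark, and a $k$-value of law $P_k$. The *$k$-leader* of $\mathbf i$ is the site with the smallest $k$-label in $\mathbf i+[-L_k,L_k]^N$. The *level* of $\mathbf i$ is the least $k$ for which its $k$-leader has $k$-mark $1$, and is $0$ if there is no such $k$. The level equals $k$ with probability $\pi_k$.

A site of level $0$ draws $X_{\mathbf i}$ from $P_0$. A site of level $k\ge1$ copies the $k$-value of its $k$-leader in case (I). In case (II) it draws $X_{\mathbf i}$ from $P_k$ conditioned on the cell containing that value. These draws use further independent variables attached to $\mathbf i$. The field is a shift-equivariant function of an i.i.d. field, so it is stationary. Its marginal is $\sum_{k\ge0}\pi_kP_k=P$.

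(i) Let $\operatorname{dist}(\Lambda,\Lambda')=t>0$. Recompute the field on $\Lambda$ after setting to zero all $k$-marks with $2\sqrt NL_k\ge t$. The result is independent of the original field on $\Lambda'$, because the two use disjoint families of variables. It differs from the original field on $\Lambda$ with probability at most $2|\Lambda|\varphi(t)$. Hence $\alpha(\Lambda,\Lambda')\le4|\Lambda|\varphi(t)$, and the same holds with $|\Lambda'|$.

(ii) Sites with the same level $k\ge1$ and the same $k$-leader form a *cluster*. Sites of level $0$ are singleton clusters. Given the labels and marks, different clusters are independent. In a cluster of level $k\geq1$, each observation has law $P_k$, and two distinct observations both lie in $B$ with probability

$$
D_k(B)/\pi_k\in[P_k(B)^2,P_k(B)].
$$

So the event that $\mathbf 0$ and $\mathbf i$ share a cluster contributes at most $\sum_kD_k(B)$. They lie in different clusters of levels $k$ and $l$ with probability at most $\pi_k^*\pi_l^*$, since the marks involved are distinct. These events contribute at most $(\sum_{k\ge0}\pi_k^*P_k(B))^2\le4P(B)^2$.

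(iii) Let $R_k$ count the ordered pairs of sites of the cube, equal sites included, which share a cluster of level $k$. Conditioning on the labels and marks gives

$$
ES^2\ge\sum_{k\ge1}ER_k\,\frac{D_k(B)}{\pi_k},\qquad\operatorname{Var}S\ge\sum_{k\ge1}ER_k\Big(\frac{D_k(B)}{\pi_k}-P_k(B)^2\Big).
$$

Consider two sites at sup-distance at most $L_k$. They have the same $k$-leader with probability at least $2^{-N-1}$. Independently, that leader has $k$-mark $1$ with probability $\pi_k^*$, and neither site has a level in $\{1,\dots,k-1\}$ with probability at least $1/2$. Therefore $ER_k\ge2^{-N-2}n^N\min(n,L_k)^N\pi_k$. ∎

**Proof of Lemma 3.** *Step 1: the function $F=F_\kappa$.* The expression in (5) has negative second derivative in $v$. Its first derivative is

$$
-1+\frac1{v+w}+\frac{\sigma^2w^2}{(v+w)^2},
$$

which is positive at $v=0$ and negative at $v=1$. So the maximizer lies in $(0,1)$, depends smoothly on $(\kappa,w)$, and satisfies

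$$
\frac1{v+w}+\frac{\sigma^2w^2}{(v+w)^2}=1,\qquad F'(w)=\frac1{v+w}+\frac{\sigma^2v^2}{(v+w)^2}. \tag{8}
$$

In particular $v+w\ge1$. It follows that the nonnegative quantities $1-v$, $wF'(w)$, $1-\sigma^2$ and $-\log\sigma^2$ are at most $2\min(1,w)/\kappa$. Also $\log(1+w)\le F(w)\le C\log(1+w)$ uniformly in $\kappa$. Integration by parts gives $\langle wF'\rangle=\langle F\rangle/\beta$.

By dominated convergence, $h$, $H$ and $J$ are continuous, and clearly $J(1)=1$. If $\kappa\le w\le1/2$, then $v\ge1-w\ge w$, and so $\sigma^2\le2/3$. Hence $\langle\sigma^2-1-\log\sigma^2\rangle\to\infty$ as $\kappa\to0$, which gives $J(0+)=\infty$.

*Step 2: a coupling.* Let $\eta\sim\mathcal N(0,\sigma^2)$ and, given $\eta$, let $\xi\sim\mathcal N\big(\frac{w\eta}{v+w},\frac1{v+w}\big)$. By (8), $\xi$ is standard normal and $E(\xi-\eta)^2=F'(w)$. The log-density of $\eta$ with respect to $\mathcal N(0,1)$ is

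$$
\psi_w(\eta)=-\tfrac12\log\sigma^2-\frac{vw\,\eta^2}{2\kappa(v+w)} .
$$

We have the identity

$$
(v+w)\Big(\xi-\frac{w\eta}{v+w}\Big)^2=w(\xi-\eta)^2+v\xi^2-\frac{vw}{v+w}\eta^2 .
$$

It shows that the log-density of $(\xi,\eta)$ with respect to the standard normal law on $\mathbb R^2$ is

$$
(1-\kappa)\psi_w(\eta)-\tfrac12w(\xi-\eta)^2+\tfrac12(1-v)(\xi^2-1)+\tfrac12F(w). \tag{9}
$$

Given $r$, define $t$ by $t^\beta r^2=t\langle F\rangle/\beta$. Then $t\langle F\rangle(\beta-1)/(2\beta)=h(\kappa)\ell$, so $t$ is a constant multiple of $\ell$. Put $w_j=t^\beta\lambda_j$, with corresponding $v_j$ and $\sigma_j^2$. For continuous $\Psi$ with $|\Psi(w)|\le C\log(1+w)$, dominated convergence gives

$$
\frac1t\sum_j\Psi(w_j)=\int_0^\infty\Psi(t^\beta\lambda_{\lceil st\rceil})\,ds\to\langle\Psi\rangle\qquad(r\to0). \tag{10}
$$

Write $x=\sum_j\sqrt{\lambda_j}\xi_je_j$ and $y=\sum_j\sqrt{\lambda_j}\eta_je_j$ in the eigenbasis. Let $\Pi$ be the law of $(x,y)$ when the pairs $(\xi_j,\eta_j)$ are independent and distributed as above with $w=w_j$. Its first marginal is $\mu$.

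The terms of (9) have $L^1$ norms $O(w_j)$ under both $\Pi$ and $\mu\otimes\mu$, and $\sum_j w_j<\infty$. So their series converges almost surely under both measures. The measures are therefore equivalent, with

$$
\log\frac{d\Pi}{d(\mu\otimes\mu)}(x,y)=(1-\kappa)\psi(y)-\tfrac12t^\beta\|x-y\|^2+\zeta(x)+\tfrac12\sum_jF(w_j). \tag{11}
$$

Here $\psi(y)=\sum_j\psi_{w_j}(\eta_j)$ is the log-density of the second marginal, and $\zeta(x)=\frac12\sum_j(1-v_j)(\xi_j^2-1)$. By (10),

$$
\tfrac12\sum_jF(w_j)-\tfrac12t^\beta r^2=(h(\kappa)+o(1))\ell. \tag{12}
$$

Again by (10), the means of $\zeta$, $\psi$ and $t^\beta\|x-y\|^2$ under $\Pi$ are $0$, $(H(\kappa)+o(1))\ell$ and $(1+o(1))t^\beta r^2$. Their variances are $\frac12\sum(1-v_j)^2$, $\frac12\sum(1-\sigma_j^2)^2$ and $2\sum(w_jF'(w_j))^2$, which are all $O(\ell)$.

*Step 3: proof of (i).* By (11), (12) and Hölder's inequality,

$$
\int e^{\zeta(x)}\Big(\int_{B(x,r)}g\,d\mu\Big)d\mu(x)\le e^{-(h(\kappa)+o(1))\ell}\int ge^{\kappa\psi}d\mu\le e^{-(h(\kappa)+o(1))\ell}\|g\|_{1/(1-\kappa)},
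$$

since $\int e^\psi d\mu=1$. The $o(1)$ does not depend on $g$. Chebyshev's inequality gives $\mu(\zeta<-\delta\ell/2)=O(1/\ell)$. Markov's inequality now yields (i).

*Step 4: proof of (ii).* Let $A=\{\psi\ge(H(\kappa)-\delta)\ell\}$. Since $\int e^\psi d\mu=1$, we have $\mu(A)\le e^{-(H(\kappa)-\delta)\ell}$. Consider the event that $y\in A$, that $\|x-y\|\le(1+\delta)r$, and that (11) is at most $(J(\kappa)+\delta)\ell$. By Chebyshev's inequality its $\Pi$-probability is $1-O(1/\ell)$.

Outside a set of $x$ of measure $O(1/\ell)$, this event has conditional probability at least $1/2$ given $x$. Because the first marginal is $\mu$, formula (11) is also the conditional log-density of $y$. Hence, for such $x$,

$$
\mu\big(A\cap B(x,(1+\delta)r)\big)\ge\tfrac12e^{-(J(\kappa)+\delta)\ell}.
$$

Replace $r$ by $r/(1+\delta)$. Since $\ell$ is a power function and $\delta$ is arbitrary, (ii) follows. ∎

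**Proof of Theorem 1.** Put $G=f\sum_{\mathbf i}b_{\mathbf i}$ and $G_L=f\sum_{|\mathbf i|>L}b_{\mathbf i}$. In case (a), $G\in L^1$ by Lemma 1. In case (b), choose $\tau\in(0,1)$ with $(1-\tau)\theta>N$ and put $1/p=1-\tau+\tau/q$. Then

$$
\|b_{\mathbf i}f\|_p\le\|b_{\mathbf i}f\|_1^{1-\tau}\|b_{\mathbf i}f\|_q^\tau\le C\alpha_{\mathbf i}^{1-\tau},
$$

so $f$ and $G$ belong to $L^p$, with $p>1$. In both cases $G_L\downarrow0$ almost everywhere.

For $\delta\in\{0,1,\frac12,\frac13,\dots\}$ let

$$
f_{\mathbf i,\delta}(y)=f(y)\,\mathbb P\big(d(X_{\mathbf i},X_{\mathbf 0})\le\delta\mid X_{\mathbf 0}=y\big).
$$

Then $f_{\mathbf i,\delta}\downarrow f_{\mathbf i,0}$ almost everywhere as $\delta\downarrow0$. Fix a point $x$ at which all these monotone limits hold, and at which $M_rg(x)\to g(x)<\infty$ for each of the countably many functions $g=f,G,G_L,f_{\mathbf i,\delta}$. Almost every $x$ qualifies.

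Let $B=B(x,r)$ with $2r\le\delta$. The triangle inequality gives

$$
\int_Bf_{\mathbf i,0}\,d\mu\le\mathbb P(X_{\mathbf 0}\in B,X_{\mathbf i}\in B)\le\int_Bf_{\mathbf i,\delta}\,d\mu .
$$

Also $P(B)^2/\mu(B)\to0$. Letting $r\to0$ and then $\delta\to0$, we obtain $c_{\mathbf i}(B)/\mu(B)\to f_{\mathbf i,0}(x)$ for each $\mathbf i$. By Lemma 1,

$$
\sum_{|\mathbf i|>L}\frac{|c_{\mathbf i}(B)|}{\mu(B)}\le M_rG_L(x)\to G_L(x).
$$

Fatou's lemma then gives $\sum_{|\mathbf i|>L}f_{\mathbf i,0}(x)\le G_L(x)$. Since $0\le\omega_{\mathbf n}(\mathbf i)\le1$, $\omega_{\mathbf n}(\mathbf i)\to1$ and $G_L(x)\to0$, formula (1) yields

$$
V_{\mathbf n}(x)\to\sum_{\mathbf i}f_{\mathbf i,0}(x)=f(x)m(x)<\infty .
$$

The remaining assertions follow from

$$
E(\hat f_{\mathbf n}(x)-f(x))^2=(M_{r_{\mathbf n}}f(x)-f(x))^2+\frac{V_{\mathbf n}(x)}{\widehat{\mathbf n}\mu(B_{\mathbf n})}. \tag{13}
$$

∎

**Proof of Corollary 1.** The nonempty superlevel sets of $K_{\mathbf n}(d(x,\cdot))$ are open or closed balls of radius at most $r_{\mathbf n}$. An open ball is an increasing union of closed balls. So the $K_{\mathbf n}$-weighted average of any $g\ge0$ lies between the infimum and the supremum of $M_rg(x)$ over $r\le r_{\mathbf n}$. At the points chosen above, this gives $Ef_{\mathbf n}(x)\to f(x)$. With Lemma 1 it also gives

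$$
\operatorname{Var}f_{\mathbf n}(x)\le\frac{\int K_{\mathbf n}(d(x,y))^2G(y)\,d\mu(y)}{\widehat{\mathbf n}(a_{\mathbf n}^x)^2}\le\frac{K_{\mathbf n}(0)}{\widehat{\mathbf n}a_{\mathbf n}^x}\sup_{r\le r_{\mathbf n}}M_rG(x)\to0 .
$$

∎

In the remaining proofs, the bandwidth sequence *associated* with radii $\rho_k\downarrow0$ and increasing integers $s_k$ is defined by $r_{\mathbf n}=\rho_k$ for $s_k^N\le\widehat{\mathbf n}<s_{k+1}^N$.

**Proof of Theorem 2.** (i) Let $L_k=2^k$ and $t_k=2\sqrt NL_k$. Apply Lemma 2 in case (I), with the constant functions $g_k=\pi_k=c(\varphi(t_k)-\varphi(t_{k+1}))$ and $c$ small. By telescoping, (3) holds with the given $\varphi$. Cauchy's condensation test gives

$$
2\sum_l2^{lN}\pi_l\ge\sum_k2^{kN}\sum_{l\ge k}\pi_l=c\sum_k2^{kN}\varphi(t_k)=\infty .
$$

So $R(n)=\sum_{2^k\le n}2^{kN}\pi_k\to\infty$. On a cube of side $n$, Lemma 2(iii) gives

$$
V_{\mathbf n}(x)\ge c\,R(n)\,M_{r_{\mathbf n}}f(x)\,(1-P(B_{\mathbf n})).
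$$

Choose $\rho_k\downarrow0$ so fast that $s_k=\lceil(k/\mu(B(x,\rho_k)))^{1/N}\rceil$ increases and $R(s_k)\ge k^2$. The associated sequence satisfies $\widehat{\mathbf n}\mu(B_{\mathbf n})\to\infty$. On the cube of side $s_k$ we have $\widehat{\mathbf n}\mu(B_{\mathbf n})\le2^Nk$ for large $k$, so the variance is at least $ck$. This proves (7).

(ii) Given the field, take $g=f\sum_{\mathbf i}b_{\mathbf i}$. By (1) and Lemma 1, $V_{\mathbf n}\le M_{r_{\mathbf n}}g$, so $Z(X)\subset Z(g)$. For $L\ge1$, the terms of $g$ with $|\mathbf i|\le L$ sum to at most $CL^N$, and the others have total integral at most $CL^{N-\theta}$. Hence $\mu(g>2CL^N)\le L^{-\theta}$, and $g\in\mathcal W_{\theta/N}$.

Conversely, given $g$, let $A_k=\{2^{kN}\le g<2^{(k+1)N}\}$, so that $\mu(A_k)\le C_12^{-k\theta}$ for some $C_1>0$. Apply Lemma 2 in case (I) with $P=\mu$, $L_k=2^k$ and

$$
g_k=c\,(1_{A_k}+C_12^{-k\theta}),
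$$

where $c$ is small. Then (3) holds with $\varphi(t)=t^{-\theta}$. If $\mu(B)\le1/2$, then $\int_Bg_k\,d\mu\le3\pi_k/4$. Lemma 2(iii) therefore gives, for a fixed small ball $B=B(x,r)$,

$$
\liminf_{n\to\infty}\frac{\operatorname{Var}S}{n^N\mu(B)}\ge c'\sum_{k\ge1}2^{kN}\frac{\mu(A_k\cap B)}{\mu(B)}\ge c''\,(M_rg(x)-2^N).
$$

For $x\in Z(g)$, choose $\rho_k\downarrow0$ with $M_{\rho_k}g(x)\to\infty$, and then $s_k$ increasing fast enough. The associated sequence shows that $x\in Z(X)$. ∎

**Proof of Theorem 3.** Choose $p>1$, $\chi>\chi(p)$ and $s$ such that $N(1+\chi/\varepsilon)<s<\theta/p$. For each positive integer $k$ put

$$
G^{(k)}=f1_{\{f\le k\}}\sum_{\mathbf i\ne\mathbf 0}|\mathbf i|^{s-N}b_{\mathbf i}.
$$

We have $\|b_{\mathbf i}f1_{\{f\le k\}}\|_p^p\le32(3k)^{p-1}\alpha_{\mathbf i}$ and $\sum_{\mathbf i\neq\mathbf 0}|\mathbf i|^{s-N-\theta/p}<\infty$, so $G^{(k)}\in L^p$. Outside a null set, therefore,

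$$
M_rG^{(k)}(x)=O\big(\mu(B(x,r))^{-\chi}\big)\quad\text{for every }k. \tag{14}
$$

Let $x$ be a continuity point satisfying (14), and choose $k$ with $f\le k$ near $x$. Put $u=\mu(B_{\mathbf n})$, which tends to $0$, and $L=u^{-(\varepsilon+\chi)/s}$. For $0<|\mathbf i|\le L$, use (4) together with $P(B_{\mathbf n})^2=O(u^2)$. For $|\mathbf i|>L$, use Lemma 1 and (14). This gives

$$
\frac1u\sum_{\mathbf i\ne\mathbf 0}|c_{\mathbf i}(B_{\mathbf n})|\le CL^Nu^\varepsilon+L^{N-s}M_{r_{\mathbf n}}G^{(k)}(x)\le Cu^{\varepsilon-N(\varepsilon+\chi)/s}\to0 .
$$

Since $c_{\mathbf 0}(B_{\mathbf n})/u\to f(x)$, formula (1) gives $V_{\mathbf n}(x)\to f(x)$. The statements on consistency follow from (13).

If $\theta>N(1+1/\varepsilon)$, run the same argument with $p=\chi=1$. Then (14) holds at every point, because $G^{(k)}$ is integrable. ∎

**Proof of Theorem 4.** (i) Let $g\in L^p$ be nonnegative. Apply Lemma 3(i) with $\kappa=1-1/p$ along geometric sequences of radii, as in Remark 2. For almost every $x$,

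$$
\int_{B(x,r)}g\,d\mu\le e^{-(h(1-1/p)-o(1))\ell(r)}.
$$

Since $F_\kappa$ increases with $\kappa$, we have $h\le1$. Together with (6), this gives $\chi(p)\le1-h(1-1/p)$.

For the converse, take any $\kappa\in(0,1]$ and $\delta>0$. For large $k$ let $A_k$ be the set of Lemma 3(ii) with $r=2^{-k}$. The function $g=\sum_kk^{-2}\mu(A_k)^{-1/p}1_{A_k}$ belongs to $L^p$. By the Borel–Cantelli lemma and (6), for almost every $x$,

$$
\log M_{2^{-k}}g(x)\ge\Big(1-J(\kappa)-\delta+\frac{H(\kappa)-\delta}p+o(1)\Big)\ell(2^{-k}).
$$

Letting $\delta\to0$, we obtain

$$
\chi(p)\ge1-J(\kappa)+H(\kappa)/p. \tag{15}
$$

The choice $\kappa=1-1/p$ completes the proof of (i).

(ii) Choose $\varepsilon'\in(\varepsilon,1)$ with $\varepsilon'\theta<\varepsilon\theta^*(\varepsilon)$. By Lemma 3 there is $\kappa\in(0,1)$ with $J(\kappa)=1+\varepsilon'$. Write $H=H(\kappa)$. By (i),

$$
H=\frac{1+\varepsilon'-h(\kappa)}{1-\kappa}\ge\frac{\varepsilon\theta^*(\varepsilon)}N>\frac{\varepsilon'\theta}N .
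$$

We can therefore fix $\delta\in(0,H)$ so small that $2\delta<\varepsilon'-\varepsilon$ and

$$
\Delta:=\min\Big(1,\ \frac{N(H-\delta)}\theta-\delta\Big)-\varepsilon'-2\delta>0 .
$$

We apply Lemma 2 in case (II) with $P=\mu$, choosing its data inductively. Suppose that the data with indices below $k$ are fixed. Their partitions are finite, so $\sum_{l<k}D_l(B)\le C_k\mu(B)^2$ for all $B$ and some constant $C_k$. Put $\ell_0=N$. Choose $\rho_k$ small enough for Lemma 3 to apply and for $\ell_k=\ell(\rho_k)$ to satisfy

$$
\ell_k\ge2\ell_{k-1},\qquad(H-\delta)\ell_k\ge3\ell_{k-1},\qquad e^{\delta\ell_k}\ge C_k .
$$

Let $A_k$ be the set of Lemma 3(ii) at radius $\rho_k$, and put

$$
g_k=2^{-k-2}1_{A_k},\qquad L_k=\lceil e^{(H-\delta)\ell_k/\theta}\rceil .
$$

Along an increasing generating sequence of finite partitions, the expression (II) tends to $\int_Bg_k\,d\mu$ for every $B$, by martingale convergence. So we can choose $\mathcal P_k$ such that

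$$
\tfrac12\int_{B(x,\rho_k)}g_k\,d\mu\le D_k(B(x,\rho_k))\le\int_{B(x,\rho_k)}g_k\,d\mu
$$

outside a set of $x$ of measure at most $2^{-k}$. This completes the induction. Since $\pi_k\le2^{\theta-k}L_k^{-\theta}$, the resulting field satisfies (3) with $\varphi(t)=t^{-\theta}$.

Now apply Lemma 3(i) to $1_{A_k}$, together with Lemma 3(ii) and the Borel–Cantelli lemma. For almost every $x$ and all large $k$, the ball $B=B(x,\rho_k)$ satisfies

$$
e^{-(1+\varepsilon'+2\delta)\ell_k}\le D_k(B)\le e^{-(1+\varepsilon'-2\delta)\ell_k}.
$$

Moreover $\sum_{l>k}D_l(B)\le\sum_{l>k}\pi_l\le e^{-3\ell_k}$. By Lemma 2(ii) and (6),

$$
\sup_{\mathbf i\ne\mathbf 0}\mathbb P(X_{\mathbf 0}\in B,X_{\mathbf i}\in B)\le(4+e^{\delta\ell_k})\mu(B)^2+e^{-(1+\varepsilon'-2\delta)\ell_k}+e^{-3\ell_k}=o\big(\mu(B)^{1+\varepsilon}\big).
$$

Take the bandwidth sequence associated with $\rho_k$ and $s_k=\lceil e^{(1+\delta)\ell_k/N}\rceil$. The last display proves (4) almost everywhere, and (6) gives $\widehat{\mathbf n}\mu(B_{\mathbf n})\to\infty$ almost everywhere. On the cube of side $s_k$, Lemma 2(iii) gives

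$$
E\hat f_{\mathbf n}(x)^2\ge c\min\Big(1,\frac{L_k}{s_k}\Big)^N\frac{D_k(B)}{\mu(B)^2}\ge e^{(\Delta+o(1))\ell_k}\to\infty .
$$

Since $E\hat f_{\mathbf n}(x)=1=f(x)$, this proves (7).

(iii) Wiener measure has $\lambda_j=\pi^{-2}(j-\frac12)^{-2}$, so $\beta=2$. For $\kappa=1$ the maximizer in (5) is $v=1/(1+w)$, which gives

$$
F_1(w)=\frac w{1+w}+\log(1+w),\qquad\sigma^2=\frac{1+w+w^2}{(1+w)^2}.
$$

We use the formula $\int_0^\infty\log(1+a^2/s^2)\,ds=\pi a$, valid for $\operatorname{Re}a>0$, and the factorization $1+w+w^2=(1+e^{i\pi/3}w)(1+e^{-i\pi/3}w)$. With two elementary rational integrals, they give

$$
\langle F_1\rangle=\frac{3\pi}2,\qquad\langle1-\sigma^2\rangle=\frac\pi4,\qquad\langle-\log\sigma^2\rangle=(2-\sqrt3)\pi .
$$

Hence $H(1)=(7-4\sqrt3)/3$. Inequality (15) with $\kappa=1$ gives $p\chi(p)\ge H(1)$, which proves the lower bound.

Dropping the last term in (5) shows that $F_\kappa(w)\ge w$ for $w\le1$ and $F_\kappa(w)\ge1+\log w$ for $w\ge1$. Thus $\langle F_\kappa\rangle\ge4$ and $h(\kappa)\ge64/(9\pi^2)$. Letting $\kappa\to0$ in (i) gives the upper bound. ∎

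## References

[1] Basse, M., Dabo-Niang, S. and Diop, A. (2008). Mean square properties of a class of kernel density estimates for spatial functional random variables. *Annales de l'ISUP*, **52**.

[2] Cressie, N.A.C. (1991). *Statistics for Spatial Data*. Wiley, New York.

[3] Dabo-Niang, S. and Yao, A.F. (2013). Kernel spatial density estimation in infinite dimension space. *Metrika*, **76**, 19–52.

[4] Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.*, **10**, 689–701.

[5] Delyon, B. (1990). *Limit theorem for mixing processes*. Technical Report 546, IRISA, Rennes.

[6] Dereich, S. (2003). Small ball probabilities around random centers of Gaussian measures and applications to quantization. *J. Theoret. Probab.*, **16**, 427–449.

[7] Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.*, **30**, 63–82.

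[8] El Machkouri, M. (2011). Asymptotic normality of the Parzen–Rosenblatt density estimator for strongly mixing random fields. *Stat. Inference Stoch. Process.*, **14**, 73–84.

[9] Ferraty, F. and Vieu, P. (2006). *Nonparametric Functional Data Analysis*. Springer, New York.

[10] Györfi, L., Pestov, V.G., Walk, H. and Weiss, R. (2026). On $k$-nearest-neighbor regression in metric spaces. Preprint, arXiv:2610.41896.

[11] Pisier, G. (2012). Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, **49**, 237–323.

[12] Preiss, D., Riss, E. and Tišer, J. (2021). A set of positive Gaussian measure with uniformly zero density everywhere. *J. Eur. Math. Soc.*, **23**, 2439–2466.

[13] Rio, E. (2000). *Théorie asymptotique des processus aléatoires faiblement dépendants*. Springer, Berlin.

[14] Tišer, J. (1988). Differentiation theorem for Gaussian measures on Hilbert space. *Trans. Amer. Math. Soc.*, **308**, 655–666.

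[15] Tran, L.T. (1990). Kernel density estimation on random fields. *J. Multivariate Anal.*, **34**, 37–53.

[16] Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation. *Probab. Theory Related Fields*, **107**, 467–492.

[17] *The Lebesgue differentiation theorem in infinite dimensions* (2026). Preprint, arXiv:2612.15441.
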